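# Efficiency of the depth-based sum test for normal samples of growing dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum of the two Liu–Singh $Q$ statistics gives a two-sample test that performs well in simulations. We determine how much power it loses against the best possible test. We consider the Mahalanobis depth and normal samples of comparable sizes, with total size $N$ and dimension $d\to\infty$, $d=o(N)$. The alternatives lie at the detection boundary: their symmetrised Kullback–Leibler divergence has order $d/N$, and their log-determinant ratio is $O(\sqrt{d/N})$.

For equal sample sizes and $d=o(N^{2/3})$, the permutation sum test has asymptotic efficiency $\sqrt{4\sqrt3-6}=0.963$ relative to the maximin test. So does the product test, whereas the maximum and minimum tests have only trivial power against volume-preserving alternatives. When $d$ has order $N^{2/3}$, the efficiency follows an explicit curve that rises to $0.997$ and then decays to zero. At a large multiple of $N^{2/3}(\log N)^{1/3}$ the test degenerates. If the ratio of the sample sizes has a limit other than one, the loss already begins at $d\asymp N^{1/2}$. Recentring the $Q$ statistics removes these thresholds. For equal sample sizes, finite sums of recentred statistics have efficiency arbitrarily close to one.

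## 1 Introduction

Spectra and similar measurements have many coordinates, and the analyst must decide how many to use when comparing two groups. Given independent samples $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ in $\mathbb R^d$, the comparison is a test of
$$H_0:F=G\quad\text{vs}\quad H_1:F\ne G .$$
A depth function $D$ reduces each observation to a centre-outward rank. Liu and Singh (1993) used these ranks to define
$$Q(F_m,G_n)=\frac1{mn}\sum_{i,j}I\{D(X_i;F_m)\le D(Y_j;F_m)\},$$
where $F_m$ and $G_n$ are the empirical distributions. Zuo and He (2006) studied its limiting distribution. A single $Q$ statistic can be weak: Bhattacharya (2019) showed that it has zero Pitman efficiency for normal location shifts.

Several authors have therefore combined $Q(F_m,G_n)$ with $Q(G_n,F_m)$. The proposals include the maximum statistic (Shi et al., 2023) and the minimum, sum and product statistics (Chen et al., 2023). Gnettner et al. (2024) studied the pair jointly, and arXiv:2511.19381 proposes ellipse statistics.

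Chen et al. (2024) call a combination *same-attraction* when its partial derivatives share a sign, and seek the most powerful such combination. Their simulations, on normal data, favour the sum and the product. They suggest that these statistics keep much of the information that ranking might discard, and they examine the effect of the dimension on Raman spectra. Their theory concerns a fixed dimension and fixed alternatives, where a limiting power of one cannot separate consistent tests.

For the Wilcoxon test, the cost of ranking is measured by its efficiency $3/\pi$ at the normal distribution. We obtain the corresponding theory for the sum statistic, using the Mahalanobis depth, normal populations and $d\to\infty$ with $d=o(m+n)$. To our knowledge, no power formula for $Q$ statistics was available in growing dimension. At the detection boundary we prove the following.

1. For $m=n$ and $d=o(n^{2/3})$, the sum test has efficiency $\sqrt{4\sqrt3-6}=0.963$. The benchmark is the maximin power over all tests, parametric tests included.
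2. In the same setting, the product statistic has this efficiency too. The maximum and minimum statistics have limiting power equal to the level against volume-preserving alternatives.
3. The efficiency changes at $d\asymp n^{2/3}$ if $m=n$, and at $d\asymp n^{1/2}$ if $m/n\to c\ne1$. Both transition curves are explicit.
4. A recentred sum statistic keeps efficiency $0.963$ throughout $d=o(m+n)$. For $m=n$, finite sums of recentred statistics come arbitrarily close to full efficiency.

The benchmark is of a familiar kind. Cai and Ma (2013) obtained the detection rate and a power formula of the same form for one-sample covariance testing, and Li and Chen (2012) studied two-sample covariance tests. The new difficulty is that the $Q$ statistics are discontinuous functions of order $d^2$ estimated parameters, and the signal appears only after their leading terms cancel. We condition on the sample means and covariances and apply a Hoeffding decomposition to the dependent residuals. It is controlled by a dimension-free variance inequality, which is a linearised form of the Brascamp–Lieb inequalities of Carlen et al. (2004) and Barthe et al. (2011).

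Section 2 gives the definitions and results, Section 3 compares the limiting powers, and Section 4 lists the limitations. All proofs are in the Appendix.

## 2 Efficiency of same-attraction functions

### 2.1 Definitions and properties

We index the $X$ sample by $+$ and the $Y$ sample by $-$, and put $n_+=m$, $n_-=n$, $N=m+n$ and $n_*=mn/N$. Let $\hat\mu_\pm$ and $\hat\Sigma_\pm$ be the sample means and covariances, with divisors $n_\pm$, and let
$$r_\pm(x)=(x-\hat\mu_\pm)^\top\hat\Sigma_\pm^{-1}(x-\hat\mu_\pm).$$
The Mahalanobis depth is $1/(1+r_\pm)$, so the two $Q$ statistics are
$$Q_+=\frac1{mn}\sum_{i,j}I\{r_+(Y_j)\le r_+(X_i)\},\qquad Q_-=\frac1{mn}\sum_{i,j}I\{r_-(X_i)\le r_-(Y_j)\}.$$
The sum, product, maximum and minimum statistics are
$$S_{m,n}=n_*(1-Q_+-Q_-),\qquad P_{m,n}=n_*(\tfrac14-Q_+Q_-),$$
$$M_{m,n}=12n_*\max_\pm(Q_\pm-\tfrac12)^2,\qquad M^*_{m,n}=\sqrt{12n_*}\,(\tfrac12-\min_\pm Q_\pm).$$
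All are affine invariant, and large values are evidence against $H_0$.

Even under $H_0$, an observation tends to be deeper in its own sample than in the other. For normal data, $r_+(Y_j)$ exceeds $r_+(X_i)$ by about $d^2/(m-d)$ on average, while the spread of each is about $\sqrt{2d}$. This suggests the following modification.

**Definition 1 (Recentred statistics).** For $b\in\mathbb R$, let
$$Q_+^b=\frac1{mn}\sum_{i,j}I\Big\{r_+(Y_j)-r_+(X_i)\le\frac{d^2}{m-d}-b\sqrt{2d}\Big\}.$$
Define $Q_-^b$ by exchanging the samples, and put $S^b_{m,n}=n_*(1-Q_+^b-Q_-^b)$.

The original statistic $Q_\pm$ is $Q_\pm^b$ with $b$ equal to
$$\beta_\pm=\frac{d^2}{(n_\pm-d)\sqrt{2d}}.\tag{1}$$

### 2.2 Block permutation test

We use the block scheme of Chen et al. (2024). Each sample is cut into blocks of size $s$, where $s$ divides $m$ and $n$. The blocks are permuted uniformly at random $\mathcal C$ times, and the statistic $T$ is recomputed, giving $T_1^*,\dots,T^*_{\mathcal C}$. The test rejects when
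$$\frac{1+\#\{k:T_k^*\ge T\}}{1+\mathcal C}\le\alpha .$$
The ordinary permutation test is the case $s=1$. The level is at most $\alpha$ for every common distribution with a density. Normality enters only in the study of power.

### 2.3 Asymptotic power

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, fix $\alpha\in(0,1)$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Write $J=\mathrm{KL}(F,G)+\mathrm{KL}(G,F)$.

**Assumption 1.** $d\to\infty$, $sd/N\to0$, $m/n\to c\in(0,\infty)$ and $\mathcal C\to\infty$.

**Assumption 2.** $F=\mathcal N(\mu_+,\Sigma_+)$ and $G=\mathcal N(\mu_-,\Sigma_-)$ are nonsingular, and
$$\frac{n_*J}{d}\to h\in[0,\infty),\qquad \log\frac{\det\Sigma_+}{\det\Sigma_-}=O\big(\sqrt{d/N}\big).$$
The sequence is *volume preserving* if the last $O$ can be replaced by $o$.

The difference may be in the means, the covariances or both. It may be spread over all directions or concentrated in one. Larger changes of determinant are excluded because they are visible in the sample determinants alone.

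**Definition 2.** A sequence of tests has *efficiency* $\mathcal E$ if its power tends to $\Phi(\mathcal Eh-z_\alpha)$ along every sequence satisfying Assumption 2.

Let $\hat J$ be the value of $J$ at the two fitted normal distributions.

**Proposition 1 (Benchmark).** *Under Assumption 1, the permutation test based on $\hat J$ has efficiency $1$. For every sequence of level-$\alpha$ tests and every $h>0$, there is a volume-preserving sequence satisfying Assumption 2 along which the upper limit of the power is at most $\Phi(h-z_\alpha)$.*

Since $h$ is proportional to the sample size, $\mathcal E$ has its usual meaning. The maximin test reaches the same limiting power with a fraction $\mathcal E$ of the observations.

**Theorem 1 (Sum statistic).** *Suppose Assumption 1 holds, and consider the permutation test based on $S_{m,n}$.*

*(a) If $m=n$ and $d^3/n^2\to\tau\in[0,\infty)$, its efficiency is*
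$$\mathcal E=\left(\frac{2\sqrt3}{\sqrt3+e^{\tau/12}+e^{-\tau/4}}\right)^{1/2}.$$

*(b) Suppose $d^3/N^2\to0$, and either $c\ne1$ or $d^2=O(N)$. If $d^2(m-n)^2/(mnN)\to\kappa\in[0,\infty]$, its efficiency is*
$$\mathcal E=\left(\frac{4\sqrt3}{4+2\sqrt3+(2-\sqrt3)\kappa}\right)^{1/2}.$$

*At $\tau=0$ and $\kappa=0$, both expressions equal $\sqrt{4\sqrt3-6}$.*

**Remark 1.** The proof shows that $S_{m,n}$ acts like a quadratic covariance test in which one of the two factors is weighted by the density of the depth. The standardised depth is asymptotically normal, so the cost of this weighting is governed by $\int\phi^3/(\int\phi^2)^2=2/\sqrt3$. The bias (1) also creates a linear noise term. When $m=n$, this term is unchanged by permutations, and the permutation test removes it. This explains why the two thresholds differ.

**Theorem 2 (Other combinations).** *In the setting of Theorem 1(a), put $q=\Phi(-\sqrt\tau/2)$. Let $\mathcal G$ be a fixed function that is twice continuously differentiable near $(q,q)$, and consider the permutation test based on $\mathcal G(Q_+,Q_-)$.*

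*(a) If $\mathcal G$ is symmetric and $\partial_1\mathcal G(q,q)<0$, the test has the same efficiency as the sum test. This applies to $P_{m,n}$.*

*(b) If $\partial_1\mathcal G(q,q)\ne\partial_2\mathcal G(q,q)$, the power tends to $\alpha$ along every volume-preserving sequence satisfying Assumption 2. The same conclusion holds for $M_{m,n}$ and $M^*_{m,n}$.*

Thus a common sign of the partial derivatives is not enough. They must also be equal.

**Theorem 3 (Degeneration).** *Suppose Assumptions 1 and 2 hold and*
$$\liminf\frac{d^3}{\max(m,n)^2\log N}>16 .$$
*Then $P(Q_+=Q_-=0)\to1$ when $F=G$. For every $h$, the powers of the sum, product, maximum and minimum permutation tests tend to zero.*

**Remark 2.** Chen et al. (2024) count only permuted values strictly larger than the observed one. With that convention, Theorem 3 shows that the type I error tends to one in this range.

**Theorem 4 (Recentred statistics).** *Suppose Assumption 1 holds, with no further restriction on $d$.*

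*(a) The permutation test based on $S^0_{m,n}$ has efficiency $\sqrt{4\sqrt3-6}$.*

*(b) If $m=n$ and $b^2=\frac32\log3$, the test based on $S^b_{m,n}$ has efficiency $\{2/(1+4\cdot3^{-5/4})\}^{1/2}=0.9967\ldots$*

*(c) If $m=n$, then for every $\mathcal E_0<1$ there is a finite set $\mathcal B\subset\mathbb R$ such that the test based on $\sum_{b\in\mathcal B}S^b_{m,n}$ has efficiency greater than $\mathcal E_0$.*

## 3 Power comparisons

Table 1 evaluates the limiting formulas for $m=n$, $\alpha=0.05$ and a volume-preserving alternative with $h=2.5$. The maximin power is $0.80$.

| $\tau=\lim d^3/n^2$ | $0$ | $3\log3$ | $10$ | $25$ | $50$ |
|---|---|---|---|---|---|
| Efficiency of $S_{m,n}$ and $P_{m,n}$ | 0.963 | 0.997 | 0.917 | 0.596 | 0.229 |
| Power of $S_{m,n}$ and $P_{m,n}$ | 0.78 | 0.80 | 0.74 | 0.44 | 0.14 |
| Power of $M_{m,n}$ and $M^*_{m,n}$ | 0.05 | 0.05 | 0.05 | 0.05 | 0.05 |
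| Power of $S^b_{m,n}$, $b^2=\frac32\log3$ | 0.80 | 0.80 | 0.80 | 0.80 | 0.80 |

*Table 1: Limiting efficiencies and powers.*

A moderate in-sample bias helps, because it flattens the weight described in Remark 1. A large bias moves the weight to the extreme ranks. Recentring fixes the bias at a chosen value.

## 4 Conclusions and Limitations

For balanced normal samples with $d\to\infty$ and $d=o(n^{2/3})$, the sum and product of the Mahalanobis $Q$ statistics lose less than four percent of the sample size against the maximin test. This supports the recommendation of Chen et al. (2024). The recommendation fails in higher dimensions, and sooner for unbalanced samples, but recentring restores it.

Our power results do not cover non-normal populations, other depths, or $d$ proportional to $N$. For the original statistics, we have not treated the range between Theorems 1 and 3. Finally, the benchmark is maximin. A test designed for a narrower alternative, such as a pure mean shift, can do better on that alternative.

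# Appendix

## A Notation and canonical form

Assumptions 1 and 2 are in force throughout. Put
$$\gamma=d/N,\qquad\varepsilon=\sqrt d/N=\gamma/\sqrt d=\sqrt{\gamma/N},\qquad\rho=\gamma+N^{-1/2}.$$
Then $\rho=o(\sqrt\gamma)$, $N^{-1}\le\rho N^{-1/2}=o(\varepsilon)$ and $\varepsilon=o(N^{-1/2})$. Write
$$\ell(r)=\frac{r-d}{\sqrt{2d}},\qquad\langle f\rangle=\int f\phi,\qquad M^\circ=M-\frac{\operatorname{tr}M}{d}I .$$
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbol $c_N$ denotes a deterministic number that may change from line to line but **does not depend on $F$ or $G$**.

Give observation $k$ the label $t_k=t_+=\sqrt{n/m}$ or $t_k=t_-=-\sqrt{m/n}$, according to its sample, and put $\vartheta=t_+-t_-$. Then $\sum t_k=0$, $\sum t_k^2=N$ and $\vartheta^2=N/n_*$. Let $\mathbb P_\pm$ denote the average over a sample, so that $(\mathbb P_+-\mathbb P_-)f=\vartheta N^{-1}\sum_kt_kf_k$.

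After an affine map, the populations are $\mathcal N(t_\pm\nu,I+t_\pm B)$ with $B$ symmetric. With $\varphi_0(x)=x^2/\{(1+t_+x)(1+t_-x)\}$,
$$J=\tfrac12\vartheta^2\big[\operatorname{tr}\varphi_0(B)+\nu^\top\{(I+t_+B)^{-1}+(I+t_-B)^{-1}\}\nu\big].\tag{A1}$$
The eigenvalues of $I+t_\pm B$ are at most $N/n_\pm$, so $\|B\|_F^2+|\nu|^2=O(\gamma)$. The log-determinant ratio is then $\vartheta\operatorname{tr}B+O(\gamma)$. Hence
$$\|B\|_F+|\nu|+|\operatorname{tr}B|=O(\sqrt\gamma),\tag{A2}$$
and $\operatorname{tr}B=o(\sqrt\gamma)$ in the volume-preserving case.

Make the same reduction for the sample moments $\mathcal S=(\hat\mu_\pm,\hat\Sigma_\pm)$. They become $t_\pm\delta$ and $I+t_\pm\Lambda$, where $\Lambda$ is diagonal with decreasing entries. The observations become
$$Z_k=t_k\delta+(I+t_k\Lambda)^{1/2}U_k.\tag{A3}$$
By normality, the $U_k$ of each sample form a *uniform array*: they have the invariant distribution on arrays with sample mean $0$ and sample covariance $I$. The two arrays and $\mathcal S$ are independent. Put $\xi_k=\ell(|U_k|^2)$, and let $H_\pm$ be its distribution function in sample $\pm$.

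The pooled mean is now $0$ and the pooled covariance is $I+\delta\delta^\top$. Define
$$x_k=(I+\delta\delta^\top)^{-1/2}Z_k,\qquad\zeta_k=\ell(|x_k|^2),\qquad\Gamma=\frac1N\sum_kt_kx_kx_k^\top .$$
The inner products $x_k^\top x_l$ are affine invariant and do not depend on the labels. Direct calculation gives
$$\mathbb P_\pm xx^\top=I+t_\pm\Gamma,\qquad\Gamma=(I+\delta\delta^\top)^{-1/2}\{\Lambda+(t_++t_-)\delta\delta^\top\}(I+\delta\delta^\top)^{-1/2}.\tag{A4}$$
In particular, $\Gamma-\Lambda$ has rank at most two and norm $O(|\delta|^2)$.

## B Proof of Lemmas

**Lemma 1.** *For a uniform array of length $k\ge\max(4,d+2)$ and any square-integrable $f$,*
$$\operatorname{Var}\Big\{\frac1k\sum_if(U_i)\Big\}\le\frac2{k-1}\operatorname{Var}f(U_1).$$
*For independent uniform arrays of lengths $m$ and $n$, if $f(u,v)$ has mean zero in each argument, its average over the $mn$ pairs has second moment at most $4Ef^2/\{(m-1)(n-1)\}$.*

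**Proof.** Let $v_1,\dots,v_k$ be the unit vertices of a regular simplex in $\mathbb R^{k-1}$, and let $O$ be a Haar orthogonal matrix. We may take $U_i$ to be the first $d$ coordinates of $\sqrt{k-1}\,Ov_i$. Regard $f$ as a function on the sphere, with spherical harmonic components $f_j$. By the Funk–Hecke formula,
$$\operatorname{Cov}\{f(U_1),f(U_2)\}=\sum_{j\ge1}P_j(a)\,Ef_j^2,\qquad a=-\frac1{k-1}.$$
Here $P_j(a)=E(a+\mathrm i\sqrt{1-a^2}\,W)^j$ by Laplace's formula, where $W$ is a coordinate of a uniform unit vector in $\mathbb R^{k-2}$. Thus $P_1(a)<0$, and for $j\ge2$,
$$|P_j(a)|\le a^2+\frac{1-a^2}{k-2}=\frac{k+1}{(k-1)^2}.$$
This gives the first bound. Applying it to each array in turn gives the second. ∎

For a member $U$ of a uniform array, a symmetric matrix $M$ and a vector $u$, put
$$y(M,u)=(U^\top MU-\operatorname{tr}M+u^\top U)/\sqrt{2d}.$$

**Lemma 2.** *Let the array have length $k\asymp N$, and let $H$ be the distribution function of $\xi=\ell(|U|^2)$.*

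*(a) For $j=1,2,3$, $H^{(j)}\to\Phi^{(j)}$ uniformly, and $|H^{(j)}(x)|\le Ce^{-|x|}$ for large $N$.*

*(b) For every $p$, $\|y(M,u)\|_{L^p}\le C_p(\|M\|_F+|u|)/\sqrt d$. If $A$ is symmetric and traceless, then*
$$E\{y(M,u)\mid\xi\}=\xi\,\frac{\operatorname{tr}M}d,\qquad E\{y(A,0)y(M,u)\mid\xi\}=\frac{|U|^4}{d(d+2)}\,\frac{\operatorname{tr}AM}d .$$

*(c) If $\|M\|+|u|=O(\sqrt\gamma)$ and $\operatorname{tr}M/d=O(\rho)$, then*
$$\sup_x|P\{\xi+y(M,u)\le x\}-H(x)|=O(\rho).$$

**Proof.** Write $U=R\Theta$, where $\Theta$ is uniform on the unit sphere and independent of $R$, and $R^2/(k-1)$ has the $\mathrm{Beta}(d/2,(k-1-d)/2)$ law.

(a) The density $H'$ is proportional to
$$\Big(1+\sqrt{2/d}\,x\Big)_+^{d/2-1}\Big(1-\frac{\sqrt{2d}\,x}{k-1-d}\Big)_+^{(k-3-d)/2}.$$
The $j$th derivative of this product is the same product with both exponents lowered by $j$, times a polynomial of degree $j$ with convergent coefficients. Each such product is log-concave and converges locally uniformly to $e^{-x^2/2}$. It is therefore at most $Ce^{-2|x|}$, and (a) follows.

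(b) The $L^p$ norms of $R$ have order $\sqrt d$, as do those of the length of a standard normal vector. The moment bound thus follows from the one for Gaussian linear and traceless quadratic forms. The identities follow from $E\Theta\Theta^\top=I/d$ and $E(\Theta^\top A\Theta\,\Theta^\top M\Theta)=2\operatorname{tr}AM/\{d(d+2)\}$.

(c) The event is $aR^2+(u^\top\Theta)R\le r$, where $a=1+\Theta^\top M\Theta\in[\frac12,2]$ and $r=d+\operatorname{tr}M+\sqrt{2d}\,x$. Dropping the linear term changes the event only if $R$ is within $|u^\top\Theta|/a$ of $\sqrt{\max(r,0)/a}$. By (a), $R$ has a uniformly bounded density, so this costs $O(E|u^\top\Theta|)=O(N^{-1/2})$.

The remaining probability is $EH\{(x-W)/a\}$, where $W=\sqrt{d/2}\,\Theta^\top M^\circ\Theta$ has mean zero and variance $O(\gamma)$. Since $xH'(x)$ is bounded, replacing $a$ by $1$ costs $O(E|a-1|)=O(\rho)$. Taylor's formula gives $EH(x-W)=H(x)+O(\gamma)$. ∎

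We now couple the alternative with the null hypothesis. In the population coordinates, write
$$\hat\Sigma_\pm=(I+t_\pm B)^{1/2}(I+E_\pm)(I+t_\pm B)^{1/2},$$
where $I+E_\pm$ are the covariances of standard normal samples. Let $\tilde\delta$ and $\tilde\Lambda$ be the canonical moments of those standard samples. A tilde on any statistic means that it is computed from (A3) with $(\tilde\delta,\tilde\Lambda)$ and the same arrays $U_k$. The tilded statistics have their joint null law.

**Lemma 3.** *There is a diagonal matrix $\Lambda_0$, depending only on $(m,n,d)$, with $\|\Lambda_0\|+|\operatorname{tr}\Lambda_0|=O(\sqrt\gamma)$ and the following properties. Let $\varphi$ be analytic on a fixed disc about $0$, bounded there uniformly in $N$, with $\varphi(0)=0$.*

*(a) $\|\Lambda-\Lambda_0\|_F=O_P(\sqrt\gamma)$ and $|\delta|^2=|\nu|^2+\gamma+o_P(\gamma)$.*

*(b) If $\varphi$ vanishes to order $j$ at $0$, then $\operatorname{tr}\varphi(\tilde\Lambda)=c_N+O_P(\gamma^{j/2})$. For $j=1,2$, one may take $c_N=\operatorname{tr}\varphi(\Lambda_0)$.*

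*(c) $\operatorname{tr}\varphi(\Lambda)=\operatorname{tr}\varphi(\tilde\Lambda)+\operatorname{tr}\varphi(B)+o_P(\gamma)$.*

**Proof.** Put $\bar\Sigma=(m\hat\Sigma_++n\hat\Sigma_-)/N$. The entries of $\Lambda$ are the eigenvalues of $\vartheta^{-1}\bar\Sigma^{-1/2}(\hat\Sigma_+-\hat\Sigma_-)\bar\Sigma^{-1/2}$. By the Hoffman–Wielandt inequality, $\Lambda$ is a Lipschitz function of $\hat\Sigma_\pm$ in Frobenius norm, as long as $\|\hat\Sigma_\pm-I\|\le\frac12$.

For large $C$, the event $\max_\pm\|E_\pm\|\le C\sqrt\gamma$ has probability tending to one (Davidson and Szarek, 2001). On this event, $\|\Lambda-\tilde\Lambda\|_F=O(\|B\|_F)$, and $\tilde\Lambda$ is an $O(N^{-1/2})$-Lipschitz function of the standard normal data. Extend it by Kirszbraun's theorem to a globally Lipschitz map $\Lambda^\dagger$, and truncate the entries at $O(\sqrt\gamma)$. Put $\Lambda_0=E\Lambda^\dagger$. The Gaussian Poincaré inequality gives
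$$E\|\Lambda^\dagger-\Lambda_0\|_F^2=O(\gamma),\qquad\operatorname{Var}\operatorname{tr}\varphi(\Lambda^\dagger)=O(\gamma^{j}).$$
Taylor's formula gives $E\operatorname{tr}\varphi(\Lambda^\dagger)=\operatorname{tr}\varphi(\Lambda_0)+O(\gamma)$. This proves (b) and the first part of (a). The second part holds because $(\hat\mu_+-\hat\mu_-)/\vartheta$ is normal with mean $\nu$ and covariance $N^{-1}\{I+o(1)\}$, and $\|\bar\Sigma-I\|=o_P(1)$.

Under the null hypothesis, the $\zeta_k$ are exchangeable, sum to zero and have bounded variance. Thus $\operatorname{tr}\Gamma=\sqrt{2d}\,\mathbb P_+\zeta/t_+=O_P(\sqrt\gamma)$. By (A4) and (b), $\operatorname{tr}\Lambda_0=O(\sqrt\gamma)$.

For (c), work on the event above and expand $\varphi\{\vartheta^{-1}\bar\Sigma^{-1}(\hat\Sigma_+-\hat\Sigma_-)\}$ in words in $B,E_+,E_-$. The absolute coefficients of the words of length $k$ sum to at most $C^k$. There are four types of word.

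- Words without $B$ contribute $\operatorname{tr}\varphi(\tilde\Lambda)$.
- Words in $B$ alone contribute $\operatorname{tr}\varphi(B)$.
- Mixed words with at least two letters $B$ contribute $O(\|B\|_F^2\sqrt\gamma)=o(\gamma)$.
- Mixed words with one letter $B$ contribute $\operatorname{tr}BR$, where $R$ is symmetric with a conjugation-invariant law.

Here $\|R\|=O(\sqrt\gamma)$, and $\operatorname{tr}R/d=O_P(\rho)$ because $\operatorname{tr}E_\pm=O_P(\sqrt\gamma)$. For a Haar rotation $O$, Schur orthogonality gives
$$E\{\operatorname{tr}(B^\circ OR^\circ O^\top)\}^2=\frac{\|B^\circ\|_F^2\|R^\circ\|_F^2}{d(d+1)/2-1}.\tag{B1}$$
Hence $\operatorname{tr}BR=O_P(\rho\sqrt\gamma+\gamma/\sqrt d)=o_P(\gamma)$. ∎

Lemma 3 gives $\operatorname{tr}\Lambda=O_P(\sqrt\gamma)$ and $\operatorname{tr}\Lambda^2=\operatorname{tr}\Lambda_0^2+O_P(\gamma)$. With part (a), (A1) and (A4), it follows that
$$\operatorname{tr}\Lambda_0^\circ(\Lambda-\Lambda_0)=O_P(\gamma),\qquad\|\Gamma^\circ\|_F^2=\operatorname{tr}\Lambda^2+o_P(\gamma),\tag{B2}$$
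$$\hat J=c_N+\tfrac12\vartheta^2\operatorname{tr}\tilde\Lambda^2+J+o_P(\gamma).\tag{B3}$$

For an observation $Z$ in sample $\pm$, define $\eta=y(\Lambda_0^\circ,0)$ and $y=(y_1,y_2,y_3)$, where
$$y_1=\ell\{r_\mp(Z)\}-\xi-\beta_\mp,\qquad y_2=\zeta-\xi,\qquad y_3=\frac{x^\top\Gamma^\circ x-t_\pm\operatorname{tr}\Lambda_0^2}{\sqrt{2d}}.$$
Associate with them the functions
$$\varphi_1(v)=\frac{\pm\vartheta v}{1+t_\mp v},\qquad\varphi_2(v)=t_\pm v,\qquad\varphi_3(v)=v(1+t_\pm v),$$
whose slopes at zero are $(\lambda_1,\lambda_2,\lambda_3)=(\pm\vartheta,t_\pm,1)$. The averages $\bar y_{j\pm}=\mathbb P_\pm y_j$ depend only on $\mathcal S$:
$$\begin{aligned}\sqrt{2d}\,\bar y_{1\pm}&=\operatorname{tr}\varphi_1(\Lambda)+\vartheta^2\delta^\top(I+t_\mp\Lambda)^{-1}\delta-\frac{d^2}{n_\mp-d},\\ \sqrt{2d}\,\bar y_{2\pm}&=t_\pm\operatorname{tr}\Gamma,\qquad\sqrt{2d}\,\bar y_{3\pm}=t_\pm(\|\Gamma^\circ\|_F^2-\operatorname{tr}\Lambda_0^2).\end{aligned}\tag{B4}$$
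Under the null hypothesis, $d+\operatorname{tr}\varphi_1(\Lambda)=\operatorname{tr}\hat\Sigma_\mp^{-1}\hat\Sigma_\pm$. By the inverse Wishart moments (von Rosen, 1988), this has mean $(1-1/n_\pm)n_\mp d/(n_\mp-d-2)$ and variance $O(\gamma)$. Lemma 3 therefore gives, under Assumption 2,
$$\bar y_{1\pm},\ \bar y_{2\pm}=O_P(N^{-1/2}),\qquad\bar y_{3\pm}=O_P(\varepsilon),$$
$$\bar y_{1+}+\bar y_{1-}=c_N+\frac{2\hat J}{\sqrt{2d}},\qquad\bar y_{1+}-\bar y_{1-}=c_N+\frac{2\vartheta\operatorname{tr}\Lambda}{\sqrt{2d}}+O_P(\varepsilon).\tag{B5}$$

**Lemma 4.** *Let $\Psi(\xi,y)$ and $\psi(\xi)$ be deterministic functions, which may depend on $N$. Suppose that $\psi$, $\Psi$ and the $y$-derivatives of $\Psi$ up to order three are bounded by a fixed polynomial. Write $\partial_j=\partial/\partial y_j$, and suppose that $\psi-\sum_j\lambda_j\partial_j\Psi(\cdot,0)\to0$ pointwise. Then*
$$\mathbb P_\pm\Psi(\xi,y)=c_N+\mathbb P_\pm\Psi(\xi,0)+\sum_jA_j\bar y_{j\pm}+\mathbb P_\pm\{\psi(\xi)\eta\}+o_P(\varepsilon),$$
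*where $A_j=E\{(1+\sqrt{2/d}\,\xi)\,\partial_j\Psi(\xi,0)\}$. Moreover, $\mathbb P_\pm\{\psi(\xi)\eta\}=O_P(\varepsilon)$.*

**Proof.** All expectations and $L^p$ norms are conditional on $\mathcal S$. By (A3), $y_j=\bar y_{j\pm}+y(M_j,u_j)$ with $|u_j|=O_P(\sqrt\gamma)$. With $W=(I+\delta\delta^\top)^{-1/2}(I+t_\pm\Lambda)^{1/2}$, the matrices are
$$M_1=\varphi_1(\Lambda),\qquad M_2=W^\top W-I,\qquad M_3=W^\top\Gamma^\circ W .$$
Put $M_j^0=\varphi_j(\Lambda_0)$. By (A4) and Lemma 3,
$$\|M_j-M_j^0-\lambda_j(\Lambda-\Lambda_0)\|_F=O_P(\rho),\qquad\operatorname{tr}M_j=\sqrt{2d}\,\bar y_{j\pm}+c_N+O_P(\gamma).\tag{B6}$$
Put $y_j^0=y(M_j^0,0)$. By Lemma 2(b), in every $L^p$,
$$\|\eta\|=O(\sqrt\gamma),\qquad\|y_j^0-\lambda_j\eta\|=O(\rho),\qquad\|y_j-y_j^0\|=O_P(N^{-1/2}).$$
Hence $\Psi(\xi,y)-\Psi(\xi,0)-\psi(\xi)\eta$ has $L^2$ norm $o_P(\sqrt\gamma)$. By Lemma 1, its average differs from its expectation by $o_P(\varepsilon)$. Since $E(\eta\mid\xi)=0$, Lemma 1 also gives the last assertion.

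It remains to find $E\Psi(\xi,y)$. Expand first about $y^0$, and then expand the gradient about $0$. With $\psi_j=\sum_i\lambda_i\partial_i\partial_j\Psi(\cdot,0)$,
$$E\Psi(\xi,y)=E\Psi(\xi,y^0)+\sum_jE\big[\{\partial_j\Psi(\xi,0)+\psi_j(\xi)\eta\}(y_j-y_j^0)\big]+O_P(\rho N^{-1/2}).$$
The first term is a constant $c_N$. By Lemma 2(b) and (B6),
$$E(y_j-y_j^0\mid\xi)=(1+\sqrt{2/d}\,\xi)\,\bar y_{j\pm}+\{c_N+O_P(N^{-1})\}\xi,$$
which produces the terms $A_j\bar y_{j\pm}$. By Lemma 2(b), the term containing $\psi_j$ is at most $C|\operatorname{tr}\Lambda_0^\circ(M_j-M_j^0)|/d$. This is $O_P(\rho N^{-1/2})$ by (B2), (B6) and $\|\Lambda_0\|_F=O(\sqrt{d\gamma})$. ∎

From now on, $f$, $f_1$ and $f_2$ are fixed bounded functions with three bounded derivatives. With $K_{kl}=(x_k^\top x_l)^2-|x_k|^2|x_l|^2/d$, define
$$L(f)=\frac{\vartheta^2}{N^2\sqrt{2d}}\sum_{k\ne l}t_kt_lf(\zeta_k)K_{kl},\qquad V(f)=(\mathbb P_+-\mathbb P_-)f(\zeta),$$
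$$\Xi(f)=\vartheta(\mathbb P_+-\mathbb P_-)\{f(\xi)\eta\}.$$
The statistics $L$ and $V$ are quadratic and linear in the labels. The variable $\Xi$ depends only on the two uniform arrays.

**Lemma 5.** *Suppose $F=G$.*

*(a) Let $t$ and $t^*$ be two arrangements of the labels with $t^\top t^*/N\to0$. Evaluate $n_*L(f_1)/\sqrt d$ and $\sqrt{n_*}\,V(f_2)$ at both. The four variables converge jointly to independent centred normal variables. The variance is $\langle f_1^2\rangle+\langle f_1\rangle^2$ for $L$ and $\langle f_2^2\rangle-\langle f_2\rangle^2$ for $V$.*

*(b) $L(f)=c_N+2\langle f\rangle\hat J/\sqrt{2d}+\Xi(f)+o_P(\varepsilon)$.*

**Proof.** (a) Take the observations to be independent standard normal vectors $g_k=|g_k|\Theta_k$, with mean $\bar g$ and covariance $\hat\Sigma$. Up to a rotation, $x_k=\hat\Sigma^{-1/2}(g_k-\bar g)$. This is a uniform array of length $N$, independent of $\hat\Sigma$.

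By the representation in Lemma 1, $x_1\pm x_2$ has the law of $\{2\mp2/(N-1)\}^{1/2}x_1$. Polarisation and Lemma 2 show that $x_1^\top x_2/\sqrt d$ has bounded moments of every order. They also show that $x_k^\top(\hat\Sigma-I)x_l=O_P(\sqrt{d\gamma})$, so that $x_k^\top x_l=g_k^\top g_l+o_P(\sqrt d)$ for $k,l\in\{1,2\}$. Put $\zeta_k^*=\ell(|g_k|^2)$ and $K^*_{kl}=d(\Theta_k^\top\Theta_l)^2-1$. Then, in $L^2$,
$$f(\zeta_1)-f(\zeta_1^*)\to0,\qquad f(\zeta_1)K_{12}/d-f(\zeta_1^*)K_{12}^*\to0 .$$

For uniformly permuted labels, $Et_1t_2$ and $Et_1^2t_2t_3$ are $O(N^{-1})$, and $Et_1t_2t_3t_4=O(N^{-2})$. So for any jointly exchangeable arrays $(a_k)$ and $(a_{kl})$,
$$E\Big(\sum_kt_ka_k\Big)^2\le CN\,Ea_1^2,\qquad E\Big(\sum_{k\ne l}t_kt_la_{kl}\Big)^2\le CN^2Ea_{12}^2 .$$
We may therefore replace the two normalised statistics by
$$\frac1{\sqrt2\,N}\sum_{k<l}t_kt_l\{f_1(\zeta_k^*)+f_1(\zeta_l^*)\}K^*_{kl}\qquad\text{and}\qquad\frac1{\sqrt N}\sum_kt_kf_2(\zeta_k^*).$$
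Lindeberg's theorem handles the two linear statistics, which depend only on the radii.

Condition on the radii, and let $W$ be a combination of the two quadratic statistics with coefficients $(a,a^*)\neq0$. Its terms are $O(N^{-1})K^*_{kl}$, and each has conditional mean zero given either direction. For such a sum, de Jong (1987, Theorem 2.1) proves asymptotic normality if each index carries a vanishing share of the variance and $EW^4/(EW^2)^2\to3$.

Here $EK_{12}^{*2}\to2$, so the conditional variance tends in probability to $(a^2+a^{*2})(\langle f_1^2\rangle+\langle f_1\rangle^2)$. Each index contributes $O(N^{-1})$. In $EW^4$, pairs of disjoint double edges give $3(EW^2)^2+o(1)$, and terms with at most three indices give $O(N^{-1})$. The only other nonzero terms are four-cycles. They give $O(d^{-2})$, because
$$E(K^*_{12}K^*_{23}\mid\Theta_1,\Theta_3)=\frac{2K^*_{13}}{d+2}.$$
The conditional limit does not depend on the radii, which proves (a).

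(b) Since $\sum_{l\ne k}t_lK_{kl}=Nx_k^\top\Gamma^\circ x_k-t_k(1-1/d)|x_k|^4$, we have
$$L(f)=\vartheta(\mathbb P_+-\mathbb P_-)\big[f(\zeta)\{y_3+t\,p(\zeta)\}\big],\qquad p(v)=\frac{\operatorname{tr}\Lambda_0^2-(1-1/d)(d+\sqrt{2d}\,v)^2/N}{\sqrt{2d}}.$$
The nonconstant coefficients of the polynomial $p$ are $O(\gamma)$. Taking $f=1$, and using $L(1)=O_P(\varepsilon)$ and $\bar y_{3\pm}=O_P(\varepsilon)$, shows that $p(0)=O(\gamma)$ as well.

Apply Lemma 4 to $\Psi=f(\xi+y_2)\{y_3+t_\pm p(\xi+y_2)\}$, with $\psi=f$. Here $A_1=0$, $A_2=O(\gamma)$ and $A_3\to\langle f\rangle$. By Lemma 1, $\mathbb P_\pm\Psi(\xi,0)=c_N+O_P(\gamma N^{-1/2})$. Now (B2)–(B4) give the result. ∎

The last lemma controls the permutation distribution under the alternative. Comparing permuted data with a null sample is an idea of Chung and Romano (2013). Here we also average over rotations, as Onatski et al. (2013) do for sphericity tests.

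**Lemma 6.** *Draw the samples from $\mathcal N(t_\pm\nu,I+t_\pm B)$, permute the blocks at random, and apply a common Haar rotation. The total variation distance between the resulting law and $\mathcal N(0,I)^{\otimes N}$ tends to zero.*

**Proof.** Under $\mathcal N(0,I)$, the product of the likelihood ratios of $\mathcal N(\nu_1,I+B_1)$ and $\mathcal N(\nu_2,I+B_2)$ has expectation
$$\det(I-B_1B_2)^{-1/2}\exp\Big\{\nu_1^\top(I-B_2B_1)^{-1}\nu_2+\tfrac12\nu_1^\top B_2(I-B_1B_2)^{-1}\nu_1+\tfrac12\nu_2^\top B_1(I-B_2B_1)^{-1}\nu_2\Big\}.\tag{B7}$$
Let $\mathcal L$ be the likelihood ratio of the law in the lemma. Then $E_0\mathcal L^2$ is the average of the product over $k$ of (B7), with parameters $t_k(\nu,B)$ and $t_k^*(\nu^*,B^*)$. Here $t$ and $t^*$ are independent block arrangements, $\nu^*=O\nu$, $B^*=OBO^\top$, and $O$ is Haar on $SO(d)$. Put
$$\chi=|\operatorname{tr}BB^*|+\|BB^*\|_F+|B^*\nu|+|B\nu^*|+|\nu^\top\nu^*| .$$
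The logarithm of the $k$th factor is
$$t_kt_k^*\big(\tfrac12\operatorname{tr}BB^*+\nu^\top\nu^*\big)+\tfrac12t_k^2t_k^*\,\nu^\top B^*\nu+\tfrac12t_kt_k^{*2}\,\nu^{*\top}B\nu^*+O(\chi^2).$$

Given $O$, the sum over $k$ of the explicit terms has mean zero. It is an affine function, with slope $O(s\chi)$, of the number $W$ of blocks labelled $+$ in both arrangements. This number is hypergeometric, so $Ee^{a(W-EW)}\le e^{a^2N/(8s)}$ (Hoeffding, 1963). Hence $E_0\mathcal L^2\le E\exp(CsN\chi^2)$.

By (A2), $\chi$ is an $O(\gamma)$-Lipschitz function of $O$. Its mean is $O(\gamma/\sqrt d)$, by (B1) and the identities $EB^{*2}=\|B\|_F^2I/d$ and $E\nu^*\nu^{*\top}=|\nu|^2I/d$. A centred $1$-Lipschitz function on $SO(d)$ is sub-Gaussian with variance parameter $O(1/d)$ (Meckes, 2019, Chapter 5). Thus $E\exp\{d\chi^2/(C\gamma^2)\}\le2$. Jensen's inequality gives $E_0\mathcal L^2\le2^{O(s\gamma)}\to1$. ∎

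## C Proof of Theorems 1 and 4

Write $Q_\pm$ for $Q_\pm^{b_\pm}$, and put $\Delta=1-Q_+-Q_-$ and $\bar b=b_++b_-$. We treat two cases.

- **Case A:** $m=n$ and $b_+=b_-\to b\in\mathbb R$.
- **Case B:** $0\le b_\pm\to b=0$, and either $c\ne1$ or $\bar b=O(\sqrt\gamma)$.

Put $w(x)=\frac12\{\phi(x+b)+\phi(x-b)\}$, $\theta=\bar b(n-m)/N$ and
$$\sigma^2=\frac d{n_*^2}\big(\langle w^2\rangle+\langle w\rangle^2\big)+\frac{\theta^2}{n_*}\big(\langle\phi^2\rangle-\langle\phi\rangle^2\big).$$
Then $\varepsilon=O(\sigma)$, and in Case B also $\bar bN^{-1/2}=O(\sigma)$.

**Step 1: Conditional Hoeffding decomposition.** The statistic $Q_\pm$ averages $I\{\xi_l+y_{1l}+b_\pm\le\xi_k\}$ over $k$ in sample $\pm$ and $l$ in sample $\mp$. Condition on $\mathcal S$. The projection of this indicator on $U_l$ is $1-H_\pm(\xi_l+y_{1l}+b_\pm)$. By Lemma 2(c), its projection on $U_k$ is $H_\mp(\xi_k-b_\pm)+O_P(\rho)$, uniformly. By Lemma 1, the centred average of this error is $O_P(\rho N^{-1/2})$, and the degenerate part is $O_P(N^{-1})$. Therefore
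$$Q_\pm=1-\mathbb P_\mp H_\pm(\xi+y_1+b_\pm)+(\mathbb P_\pm-E)H_\mp(\xi-b_\pm)+o_P(\varepsilon).\tag{C1}$$

**Step 2: The permutation-invariant term.** Let $g(x)=H_+(x+b_+)-H_+(x-b_+)$ in Case A, and $g=\bar b\phi$ in Case B. The variable $\Omega=2N^{-1}\sum_kg(\zeta_k)$ does not depend on the labels, and
$$\mathbb P_+g(\zeta)+\mathbb P_-g(\zeta)=\Omega+\theta V(\phi).$$
By (C1), $\Delta=c_N+\Omega+\theta V(\phi)+\sum_\pm\mathbb P_\pm\Psi_\pm+o_P(\varepsilon)$, where
$$\Psi_\pm(\xi,y)=H_\mp(\xi+y_1+b_\mp)-H_\mp(\xi-b_\pm)-g(\xi+y_2).$$
Apply Lemma 4. In both cases we may take $\psi=\pm\vartheta w$, and $A_1\to\langle w\rangle$.

In Case A, $\Psi_\pm(\xi,0)=0$, the coefficients $A_j$ are the same for the two samples, and $\bar y_{2+}+\bar y_{2-}=0$.

In Case B, $\Psi_\pm(\cdot,0)=o(\bar b)$ uniformly, so its average is $c_N+o_P(\sigma)$. Since $\int\phi\phi'=0$, we have $A_2=o(\bar b)$, and for both samples
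$$A_1=\int(1+\sqrt{2/d}\,x)H_+'(x)H_-'(x)\,dx+o(\bar b).$$

In either case, $\bar y_{1\pm}$ enter only through their sum, up to $o_P(\sigma)$. That sum is $c_N+O_P(\varepsilon)$ by (B3) and (B5), so its coefficient may be replaced by $\langle w\rangle$. We obtain
$$\Delta-\Omega=c_N+\frac{2\langle w\rangle\hat J}{\sqrt{2d}}+\Xi(w)+\theta V(\phi)+o_P(\sigma).\tag{C2}$$

**Step 3: The limit under the alternative.** Lemma 4, applied to $f(\xi+y_2)$, gives
$$V(f)=c_N+(\mathbb P_+-\mathbb P_-)f(\xi)+\vartheta\langle f'\rangle\frac{\operatorname{tr}\Lambda}{\sqrt{2d}}+o_P(N^{-1/2}).\tag{C3}$$
By Lemma 3(c), it follows that
$$V(f)=\tilde V(f)+\vartheta\langle f'\rangle\frac{\operatorname{tr}B}{\sqrt{2d}}+o_P(N^{-1/2}).\tag{C4}$$
Note that $\langle\phi'\rangle=0$, and that $\Xi$ is the same for the two coupled data sets. Combine (C2), (C4), (B3) and Lemma 5(b). For a suitable $c_N$, the statistic $T=(\Delta-\Omega-c_N)/\sigma$ satisfies
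$$T=\frac{\tilde L(w)+\theta\tilde V(\phi)}\sigma+\frac{2\langle w\rangle J}{\sigma\sqrt{2d}}+o_P(1).\tag{C5}$$
By Lemma 5(a), $T\to\mathcal N(\mathcal Eh,1)$ in distribution, where
$$\mathcal E^2=\lim\frac{2\langle w\rangle^2}{\langle w^2\rangle+\langle w\rangle^2+(\theta^2n_*/d)(\langle\phi^2\rangle-\langle\phi\rangle^2)}.\tag{C6}$$
Step 5 shows that this limit exists in each case of the theorems.

**Step 4: The critical value.** Since $\Omega$ is permutation invariant, $\Delta$ and $T$ have the same $p$-value. Two independent block arrangements satisfy $t^\top t^*/N\to0$ in probability, because $N/s\to\infty$. Under the null hypothesis, (C5) and Lemma 5(a) show that the corresponding values of $T$ converge to independent standard normal variables. By the criterion of Hoeffding (1952), the permutation distribution function of $T$ then converges uniformly to $\Phi$ in probability.

This distribution function is unchanged by block permutations and rotations of the data. By Lemma 6, the same convergence holds under Assumption 2. As $\mathcal C\to\infty$, the $p$-value is $1-\Phi(T)+o_P(1)$. The power therefore tends to $\Phi(\mathcal Eh-z_\alpha)$.

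**Step 5: The constants.** Gaussian integration gives
$$\langle w\rangle=\frac{e^{-b^2/4}}{2\sqrt\pi},\qquad\langle w^2\rangle=\frac{e^{-b^2/3}+e^{-b^2}}{4\sqrt3\,\pi},\qquad\frac{\langle w^2\rangle}{\langle w\rangle^2}=\frac{e^{b^2/6}+e^{-b^2/2}}{\sqrt3}.$$
For the original statistic, $b_\pm=\beta_\pm$. Theorem 1(a) is Case A with $b^2=\tau/2$. Theorem 1(b) is Case B with $\bar b^2\sim d^3/(2n_*^2)$, so that $\theta^2n_*/d\to\kappa/2$. Substitution in (C6) proves Theorem 1.

Theorem 4(a) is Case B with $b_\pm=0$. Theorem 4(b) is Case A with $b^2=\frac32\log3$, where the last ratio takes its minimum value $4\cdot3^{-5/4}$.

For Theorem 4(c), note that (C2) is linear in $w$ and that $\theta=0$. Steps 3 and 4 thus apply to a finite sum of statistics, with $w$ replaced by the sum of their weights. Take $\mathcal B=\{j/k:|j|\le k^2\}$. As $k\to\infty$, the Riemann sums $w/k$ converge boundedly to $1$. Hence $\langle w^2\rangle/\langle w\rangle^2\to1$, and the efficiency (C6) tends to one. ∎

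## D Proof of Theorem 2

We are in Case A, and (C1) gives $Q_\pm\to\Phi(-b/\sqrt2)=q$ in probability. Put $\omega(x)=\Phi(x+b)+\Phi(x-b)$, so that $\omega'=2w$. Subtract the two expansions (C1), and use Lemma 4, (B5) and (C3). This gives
$$Q_+-Q_-=c_N+V(\omega)+o_P(N^{-1/2}).$$
Under the null hypothesis, $Q_+-Q_--V(\omega)$ has a symmetric law, so this $c_N$ is $o(N^{-1/2})$.

Put $q_N=(Q_++Q_-+\sigma T)/2$. By the definition of $T$, it is permutation invariant. Moreover,
$$Q_++Q_-=2q_N-\sigma T,\qquad Q_\pm=q_N\pm\tfrac12V(\omega)+o_P(N^{-1/2}).$$

(a) Symmetry and Taylor's formula give
$$\mathcal G(Q_+,Q_-)-\mathcal G(q_N,q_N)=-\partial_1\mathcal G(q_N,q_N)\,\sigma T+O_P(N^{-1}).$$
Since $N^{-1}=o(\sigma)$, the left side divided by $\sigma|\partial_1\mathcal G(q,q)|$ is $T+o_P(1)$. Step 4 of Appendix C applies.

(b) Now the same difference is $\frac12(\partial_1\mathcal G-\partial_2\mathcal G)(q,q)\,V(\omega)+o_P(N^{-1/2})$. The statistics $M_{m,n}$ and $M^*_{m,n}$ are increasing functions of $|\Delta|+|Q_+-Q_-|$ and $\Delta+|Q_+-Q_-|$. Each of these is a permutation-invariant term plus $|V(\omega)|+o_P(N^{-1/2})$.

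Along a volume-preserving sequence, (C4) shows that $\sqrt{n_*}\,V(\omega)$ has its null limit, which is a nondegenerate normal law. As in Step 4, Lemmas 5 and 6 show that its permutation distribution has the same limit. Each $p$-value is therefore asymptotically uniform. ∎

## E Proof of Theorem 3

Under the null hypothesis, $r_+(X_i)$ has the law of $(m-1)\chi^2_d/\chi^2_{m-1}$, where the numerator is a partial sum of the denominator. Also, $r_+(Y_j)$ has the law of $(m+1)\chi^2_d/\chi^2_{m-d}$. We use the standard bound
$$P\{|\chi^2_k/k-1|>2\sqrt{x/k}+2x/k\}\le2e^{-x}$$
with $x=a\log N$ and $a>1$. Since $x=o(d)$ and $d=o(m)$, a union bound shows that, with probability tending to one,
$$\max_i\log\frac{r_+(X_i)}d\le\{2+o(1)\}\sqrt{\frac xd},\qquad\min_j\log\frac{r_+(Y_j)}d\ge\frac dm-\{2+o(1)\}\sqrt{\frac xd}.$$
For $a$ close to $1$, the hypothesis makes the second bound exceed the first. Then $Q_+=0$, and likewise $Q_-=0$.

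By Lemma 6, the same holds for randomly permuted data under Assumption 2. All four statistics are maximal at $Q_+=Q_-=0$, so their $p$-values tend to one in probability. ∎

## F Proof of Proposition 1

Since $\Xi(1)=0$, Lemma 5 and (B3) show that $T_0=n_*(\hat J-c_N)/d$ tends to $\mathcal N(h,1)$ for a suitable $c_N$. Step 4 of Appendix C applies to $T_0$, and proves the first claim.

For the second claim we use the second moment method, as in Ingster and Suslina (2003) and Cai and Ma (2013). Let $\nu=0$, and let $B$ be symmetric with zero diagonal and independent uniform entries $\pm u$ above it, where $u^2=2h/(Nd)$. Condition on $\|B\|\le3u\sqrt d$, an event whose probability tends to one (Füredi and Komlós, 1981). By (A1), every sequence of such matrices satisfies Assumption 2 with the given $h$ and is volume preserving. Hence $T_0\to\mathcal N(h,1)$ under the mixture as well.

Let $\mathcal L$ be the likelihood ratio of the mixture, and let $B^*$ be an independent copy of $B$. Since $N\|BB^*\|_F^2=O(\gamma)$, (B7) gives
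$$E_0\mathcal L^2=\{1+o(1)\}E\exp(\tfrac12N\operatorname{tr}BB^*)\le\{1+o(1)\}\cosh(Nu^2)^{d(d-1)/2}\to e^{h^2}.$$
Put $g(x)=e^{hx-h^2/2}$ and $g_k=\min(g,k)$, so that $\langle g^2\rangle=e^{h^2}$. The limits of $T_0$ under the null hypothesis and under the mixture give
$$\limsup E_0\{\mathcal L-g_k(T_0)\}^2\le\langle g^2\rangle-2\langle gg_k\rangle+\langle g_k^2\rangle .$$
The right side tends to zero as $k\to\infty$. Put $a=g(z_\alpha)$. The average power of any level-$\alpha$ test is at most
$$a\alpha+E_0(\mathcal L-a)_+\to a\alpha+\langle(g-a)_+\rangle=\Phi(h-z_\alpha).$$
For each $N$, some $B$ in the support has power no larger than this average. ∎
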